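\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{On the Optimal Error of Local Policies in Large Cooperative\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a cooperative team of $N$ agents with mean-field interaction loses when every agent must act on its own state alone. For individual state and action spaces $\X,\U$ and a small discount factor, Mondal, Aggarwal and Ukkusuri bounded this loss by $\mathcal{O}\big((\sqrt{|\X|}+\sqrt{|\U|})/\sqrt N\big)$. Under the same hypotheses, we prove the bound $\mathcal{O}\big(\sqrt{\min\{|\X|,|\U|\}/N}\big)$ and show that no decentralised strategy has a better worst-case order. Against softmax policies with Lipschitz logits, the loss drops to $\mathcal{O}(1/\sqrt N)$, however large both spaces are. If the transition law is equally regular, the condition on the discount factor no longer involves the policy class. One local policy attains all these bounds. It is obtained by replaying a single simulated run of the $N$-agent system.
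\end{abstract}

\section{Introduction}

In a large cooperative system, such as a fleet of vehicles sharing a road network, the best action of an agent depends on what the rest of the population is doing. Policies learnt by multi-agent reinforcement learning (MARL) therefore tend to take the current distribution of states as an input. Measuring and broadcasting that distribution at every step may be infeasible. One would rather deploy a \emph{local} policy, which reads only the clock and the state of the agent.

\citet{mondal} showed that little is lost by doing so. They solve the infinite-population mean-field control (MFC) problem and supply its solution with the deterministic mean-field flow in place of the measured distribution. The resulting loss is $\mathcal{O}\big((\sqrt{|\X|}+\sqrt{|\U|})/\sqrt N\big)$, provided that $\gamma S_P<1$. Here $\gamma$ is the discount factor, and $S_P$ grows with the Lipschitz constants of both the model and the policies. They remove $|\U|$ when the model ignores the action distribution, and leave open whether $|\X|$ can be removed when it ignores the state distribution.

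This guarantee is void once either space is as large as the population. However, it combines two costs: that of acting locally, and that of treating the population as infinite. How large is the first cost by itself? This article answers that question.

\subsection{Our Contribution}

We study the \emph{replay} of a policy. The $N$-agent system is simulated once, offline, and the agents later use the recorded state distributions in place of the live ones. We prove that replay loses $\mathcal{O}(e)$, where $e\triangleq\sqrt{\min\{|\X|,|\U|\}/N}$, whenever $\gamma S_P<1$ (Theorem~\ref{thm:main}). Thus the larger space drops out of the bound. In particular, $|\X|$ can be removed without restricting the model at all. A change of local policy is unavoidable here, since localising the MFC solution can lose a constant even when $|\U|=2$.

For policies that are smooth in relative entropy, which include softmax policies with Lipschitz logits, both spaces drop out (Theorem~\ref{thm:smooth}). When the transition law is smooth in the same sense, $S_P$ can moreover be replaced by a constant $\Lambda$ that depends on the model alone. This holds even if the policy makes the population unstable.

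Finally, we prove lower bounds against decentralised strategies that may use memory, identities and shared randomness (Theorem~\ref{thm:lower}). They show that both rates are optimal, and that the condition in Theorem~\ref{thm:main} cannot be replaced by $\gamma\Lambda<1$. They also show that the threshold $\gamma\Lambda=1$ is exact when transitions ignore the action distribution.

\subsection{Related Works}

\textbf{Mean-Field Control:} The closest work is \citet{mondal}, whose model and benchmark we adopt. It builds on the approximation of MARL by MFC \citep{gu}. \citet{bk} also analyse execution along a computed mean-field flow, allowing for model error. \citet{mp} treat every discount factor and a larger, fully centralised benchmark. Their error is a power of the empirical-measure rate on $\X\times\U$, and their near-optimal policies observe the population. The exponent in our Corollary~\ref{cor} has the same form as theirs. \citet{yardim} prove lower bounds for mean-field games by letting unstable dynamics amplify sampling noise, an idea that we use in Theorem~\ref{thm:lower}(b).

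\textbf{Finite-Population Comparisons:} \citet{jl} compare distributed and full-information controls without a mean-field limit, for diffusions with convex costs. Freezing the controls realised in a finite system is an idea found in \citet{ggl}, and \citet{munoz} uses it to obtain sharp rates for diffusions. In both works the frozen controls drive the limit model. Ours drive a second finite system, so the empirical-measure error is never incurred.

\textbf{Concentration and Information:} Lemma~\ref{lem:dec} adapts the resampling argument behind the inequality of \citet{es} and behind generalisation bounds for stable algorithms \citep{bassily}. Lemma~\ref{lem:info} is inspired by \citet{austin}, who showed that a law with small dual total correlation \citep{han} is close to a mixture of product laws. His Theorem~A has a cube-root error, and we use the dynamics to obtain a square root. That proof also uses the chain-rule argument of correlation rounding \citep{rt} and the coupling of \citet{marton}.

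\section{Model for Cooperative MARL}

Let $\X,\U$ be finite, and let $\mathcal{P}(\cdot)$ denote the distributions on a set. At time $t$, agent $i\in\{1,\dots,N\}$ has state $x_t^i\in\X$ and action $u_t^i\in\U$. We write $z_t^i=(x_t^i,u_t^i)$, and $\bx_t,\bu_t,\bz_t$ for the joint vectors. The empirical distributions of $\bx_t$ and $\bu_t$ are $\mu_t$ and $\nu_t$. The initial state $\bx_0$ is arbitrary and fixed.

A policy is a sequence $\bpi=\{\pi_t\}_{t\ge0}$ of maps $\pi_t:\X\times\mathcal{P}(\X)\to\mathcal{P}(\U)$. In a \emph{run} of $\bpi$, the agents first draw $u_t^i\sim\pi_t(x_t^i,\mu_t)$ and then draw $x_{t+1}^i\sim P(z_t^i,\mu_t,\nu_t)$. At each of these two stages, the $N$ draws are independent given the past. For a reward function $r$ and $\gamma\in(0,1)$, the value of $\bpi$ is
\begin{align*}
v(\bpi)\triangleq\sum_{t\ge0}\gamma^t\,\E\,\bar r(\bz_t),\qquad
\bar r(\bz_t)\triangleq\frac1N\sum_{i=1}^N r(z_t^i,\mu_t,\nu_t).
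\end{align*}
A \emph{rule} is a map $\X\to\mathcal{P}(\U)$, and a \emph{local} policy is a sequence of rules. We write $\TV(p,q)=\frac12|p-q|_1$, and $\KL$ for relative entropy. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$.

\section{The Replay Framework}

\textbf{Designing Local Policies:} Simulate one run of $\bpi$ from $\bx_0$ and record its state distributions $\mu_0',\mu_1',\dots$. The \emph{replay} of $\bpi$ is the local policy $\tilde\bpi$ given by
\begin{align}\label{eq:replay}
\tilde\pi_t(x)\triangleq\pi_t(x,\mu_t').
\end{align}
It is deployed with fresh randomness, and the rewards and transitions of the deployed system depend on that system's own empirical distributions. We shall bound
\begin{align*}
\Delta(\bpi)\triangleq\big|v(\bpi)-\E\,v(\tilde\bpi)\big|,
\end{align*}
where the expectation is over the recording. Some recording is at least as good as the average. Hence there is a fixed local policy with value at least $v(\bpi)-\Delta(\bpi)$, and for every class $\Pi$ of policies,
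\begin{align}\label{eq:gap}
\sup_{\bpi\in\Pi}v(\bpi)-\sup_{\boldsymbol{\sigma}\text{ local}}v(\boldsymbol{\sigma})\le\sup_{\bpi\in\Pi}\Delta(\bpi).
\end{align}

\textbf{Why the MFC Solution Does Not Suffice:} Let $\X=\{0,*,1,\dots,2N\}$ and $\U=\{0,1\}$. All agents start at $0$, and all other states are absorbing. Action $0$ leads to $*$. Action $1$ leads to a state drawn from the uniform law $q$ on $\{1,\dots,2N\}$. The reward is
\[
\max\big\{0,\ \tfrac12-\TV(\mu,q),\ \tfrac14-\TV(\mu,\delta_*)\big\}.
\]
An infinite population does best by choosing action $1$ with probability one. With $N$ agents this choice earns nothing, because $\TV(\mu_t,q)\ge1/2$, whereas action $0$ earns $\gamma/(4(1-\gamma))$. The localised MFC solution therefore loses a constant for every $N$.

\section{Main Result}

The following inequalities are required for all values of their arguments.

\begin{assumption}\label{as:r}
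There are $M_R,L_R>0$ such that $|r|\le M_R$ and
\[|r(z,\mu,\nu)-r(z,\mu',\nu')|\le L_R\big(|\mu-\mu'|_1+|\nu-\nu'|_1\big).\]
\end{assumption}

\begin{assumption}\label{as:P}
There are $L_P,L_P'\ge0$ such that
\[|P(z,\mu,\nu)-P(z,\mu',\nu')|_1\le L_P|\mu-\mu'|_1+L_P'|\nu-\nu'|_1.\]
\end{assumption}

\begin{assumption}\label{as:pi}
There is $L_Q>0$ such that $|\pi_t(x,\mu)-\pi_t(x,\mu')|_1\le L_Q|\mu-\mu'|_1$.
\end{assumption}

We use the constants
\begin{gather*}
B\triangleq1+L_P',\qquad \Lambda\triangleq1+L_P+L_P',\qquad S_P\triangleq\Lambda+BL_Q,\\
C_R\triangleq2M_R+4L_R,\qquad S_R\triangleq M_R+2L_R+L_Q(M_R+L_R).
\end{gather*}
For $L_P'=L_P$, the assumptions and the constants $S_P,S_R$ are those of \citet{mondal}. The next result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:r}--\ref{as:pi} hold and let $\gamma S_P<1$. Then
\begin{align}\label{eq:main}
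\Delta(\bpi)\le\frac{4\gamma BS_R}{(1-\gamma)(1-\gamma S_P)}\sqrt{\frac{\min\{|\X|,|\U|\}}{N}}.
\end{align}
Moreover, if only Assumptions~\ref{as:r} and~\ref{as:P} hold and $\gamma\Lambda<1$, then every policy, continuous or not, satisfies
\begin{align}\label{eq:mainX}
\Delta(\bpi)\le\frac{\gamma BC_R}{(1-\gamma)(1-\gamma\Lambda)}\sqrt{\frac{|\X|}{N}}.
\end{align}
\end{theorem}

By \eqref{eq:gap}, these are bounds on the optimality gap of local policies. For comparison, the bound in Theorem~1 of \citet{mondal} is a positive term plus
\[
\frac{2\gamma(2+L_P)S_R}{(1-\gamma)(1-\gamma S_P)}\cdot\frac{\sqrt{|\X|}+\sqrt{|\U|}}{\sqrt N}.
\]
So \eqref{eq:main} is smaller for every choice of the parameters. With binary actions, for instance, it is $\mathcal{O}(1/\sqrt N)$ on every state space.

\section{Dimension-Free Error in a Special Case}

Both spaces can be removed from the bound if regularity is measured in relative entropy.

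\begin{assumption}\label{as:KL}
There is $K>0$ such that
\begin{align*}
&(a)\quad \KL\big(\pi_t(x,\mu)\,\|\,\pi_t(x,\mu')\big)\le K^2\,\TV(\mu,\mu')^2,\\
&(b)\quad \KL\big(P(z,\mu,\nu)\,\|\,P(z,\mu',\nu')\big)\le K^2\max\{\TV(\mu,\mu'),\TV(\nu,\nu')\}^2.
\end{align*}
\end{assumption}

Suppose that $\pi_t(x,\mu)(u)\propto\exp f_t(x,u,\mu)$, where each logit is $L$-Lipschitz in $\mu$ for the norm $|\cdot|_1$. This covers softmax networks with bounded weights and Lipschitz activations. If $q\propto pe^{\delta}$, Hoeffding's lemma gives $\KL(p\|q)=\log\E_pe^{\delta}-\E_p\delta\le|\delta|_\infty^2/2$. Hence (a) holds with $K=\sqrt2L$, and Assumption~\ref{as:pi} holds with $L_Q=L$. Part (b) holds for transition laws of the same form, and for every law that ignores $(\mu,\nu)$.

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:r} and~\ref{as:P} hold.

(a) If Assumptions~\ref{as:pi} and~\ref{as:KL}(a) hold and $\gamma S_P<1$, then
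\begin{align}\label{eq:sa}
\Delta(\bpi)\le\frac{3\gamma BS_R(1+K/L_Q)}{(1-\gamma)(1-\gamma S_P)}\cdot\frac1{\sqrt N}.
\end{align}

(b) If both parts of Assumption~\ref{as:KL} hold and $\gamma\Lambda<1$, then
\begin{align}\label{eq:sb}
\Delta(\bpi)\le\frac{8C_RK}{(1-\gamma)^{3/2}(1-\gamma\Lambda)}\cdot\frac1{\sqrt N}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. In part (b), the sensitivity of the policy enters only through the factor $K$. For example, if the agents interact only through their rewards, then $\Lambda=1$ and \eqref{eq:sb} holds for every $\gamma<1$. The condition $\gamma S_P<1$ would require $\gamma<1/(1+L_Q)$.

The same proofs cover the remaining discount factors (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor}
Take one of the bounds \eqref{eq:main}--\eqref{eq:sb}, and keep its hypotheses except for the condition $\gamma\lambda<1$, where $\lambda$ is $S_P$ or $\Lambda$. Let $e$ be the last factor of the bound, and suppose that $e\le1/2$. Then $\Delta(\bpi)=\mathcal{O}(e\log(1/e))$ if $\gamma\lambda=1$, and $\Delta(\bpi)=\mathcal{O}\big(e^{\log(1/\gamma)/\log\lambda}\big)$ if $\gamma\lambda>1$. The constants do not depend on $N,\X,\U$.
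\end{corollary}

\section{Tightness of the Bounds}

In a \emph{decentralised strategy}, the action of an agent may depend on its index, on its own history of states and actions, and on a random seed shared by all agents. The \emph{advantage} of $\bpi$ is $v(\bpi)$ minus the supremum of the values of such strategies. The next result is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$ and $M_R,L_R,L_Q>0$. In each case below, there are a model, an initial state and a policy that satisfy Assumptions~\ref{as:r}--\ref{as:pi} and have the stated properties.
\begin{itemize}
\item[(a)] Let $N\ge2$, $|\X|\ge7$, $|\U|\ge2$, $L_P=L_P'=0$ and $D=\min\{|\X|,|\U|,N\}$. The advantage is at least $c\sqrt{D/N}$, where $c>0$ depends only on $\gamma,M_R,L_R,L_Q$. Assumption~\ref{as:KL} holds with $K^2=8D$.
\item[(b)] Let $|\X|=3$, $|\U|=2$, $L_P'=0$, $\gamma\Lambda>1$ and $\delta>0$, and let $N$ be large. The advantage is at least $N^{-\theta/2-\delta}$, where $\theta=\log(1/\gamma)/\log\Lambda<1$. Assumption~\ref{as:KL} holds with $K$ independent of $N$.
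\item[(c)] Let $|\U|=3$ and $L_P=L_P'=0$. Let $L_Q$ be large enough in terms of $\gamma$, and let $N$ be large. The advantage is at least $N^{-3/7}$.
\end{itemize}
\end{theorem}

Part (a) matches the order of \eqref{eq:main}, and also the order $K/\sqrt N$ of \eqref{eq:sb}. Part (b) shows that, for $L_P'=0$, the threshold in Theorem~\ref{thm:smooth}(b) and the corresponding exponent in Corollary~\ref{cor} are exact. In part (c) we have $\gamma\Lambda<1$ and three actions, yet the order $1/\sqrt N$ fails. Thus Lipschitz continuity alone does not allow $S_P$ to be replaced by $\Lambda$ in \eqref{eq:main}.

\section{Roadmap of the Proof}

Let $\bz_t$ be a run of $\bpi$ and let $\tilde\bz_t$ be the deployed system. Averaging also over the recording, put $\Delta_t\triangleq|\E\bar r(\bz_t)-\E\bar r(\tilde\bz_t)|$. Then $\Delta(\bpi)\le\sum_t\gamma^t\Delta_t$. We bound $\Delta_t$ in three ways.

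\begin{itemize}
\item \emph{Few states.} The recording and the deployed system use the same rule at every step. Their state distributions separate only through sampling noise, which has order $\sqrt{|\X|/N}$ and is amplified by at most $\Lambda$ per step.
\item \emph{Few actions, or a smooth policy.} For large $\X$, the distributions $\mu_t,\mu_t'$ of independent runs can be far apart. Nevertheless $\pi_t(x,\mu_t)$ and $\pi_t(x,\mu_t')$ are close for each fixed $x$. We need this at the random state $x_t^i$, which is correlated with $\mu_t$. A decoupling inequality provides it with no union bound over $\X$.
\item \emph{A smooth but destabilising policy.} Now even the rules used by independent runs can be far apart. We attach $N$ fictitious probes to a run, which react to the population without influencing it. They reveal only $\mathcal{O}(K^2T)$ nats about $T$ steps, yet they determine the law of motion of a typical agent to accuracy $K\sqrt{T/N}$. Resampling the run given the probes produces a recording that is close to it in the required sense.
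\end{itemize}

\section{Algorithm to Obtain the Local Policy}

Algorithm~\ref{alg} converts the output of any centralised training method into a local policy. The agents need neither $P$ nor $r$ at execution time.

\begin{algorithm}[h]
\caption{Record and Replay}\label{alg}
\textbf{Input:} policy $\bpi$, initial state $\bx_0$, horizon $T$, an $N$-agent simulator
\begin{algorithmic}[1]
\STATE Simulate $\bpi$ from $\bx_0$, and give $\mu_0',\dots,\mu_{T-1}'$ to every agent.
\FOR{$t=0,1,\dots$}
\STATE Agent $i$ observes $x_t^i$. It draws $u_t^i\sim\pi_t(x_t^i,\mu_t')$ if $t<T$, and plays a fixed action otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that $\bpi$ is $\epsilon$-optimal among all policies satisfying Assumption~\ref{as:pi} with a given $L_Q$. The expected optimality gap of the output is then at most $\epsilon+\Delta(\bpi)+2M_R\gamma^T/(1-\gamma)$. The gap is nonnegative, because local policies belong to this class. By Markov's inequality, a single recording is within $1/\delta$ times this bound with probability at least $1-\delta$.

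\section{Conclusions}

Under the hypotheses of \citet{mondal}, the worst-case cost of locality is governed by the smaller of the state and action spaces. For softmax policies with Lipschitz logits, it depends on neither. Our benchmark, like theirs, consists of agents that share a policy and randomise independently; we make no claim about a coordinator that assigns actions jointly. The exact discount threshold remains open for \eqref{eq:main}, and also for \eqref{eq:sb} when $L_P'>0$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For vectors with $N$ entries, let $d(y,y')\triangleq\frac1N\#\{i:y^i\ne y'^i\}$. The empirical distribution of $y\in\X^N$ is written $\mu[y]$. We have $\TV(\mu[y],\mu[y'])\le d(y,y')$, with equality after a suitable permutation of $y'$. Put $[t]_\lambda\triangleq\sum_{s=0}^{t-1}\lambda^s$. For $\gamma\lambda<1$,
\begin{align}\label{eq:sum}
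\sum_{t\ge0}\gamma^t[t]_\lambda=\frac{\gamma}{(1-\gamma)(1-\gamma\lambda)}.
\end{align}
Assumptions~\ref{as:r} and~\ref{as:P} are in force throughout. The three lemmas below are proved in Appendices~\ref{app:l1}--\ref{app:l3}.

\subsection{Coupling Lemma}

\begin{lemma}\label{lem:cpl}
Write $\bz=(\bx,\bu)$ and $\bz'=(\bx',\bu')$.
\begin{itemize}
\item[(a)] Fix $\bx,\bx'$. Actions drawn from rules $\sigma$ and $\sigma'$ can be coupled so that
\[\E\,d(\bz,\bz')\le d(\bx,\bx')+\frac1N\sum_i\TV\big(\sigma(x^i),\sigma'(x^i)\big).\]
\item[(b)] Fix $\bz,\bz'$. The next joint states can be coupled at expected distance at most
\[Bd(\bz,\bz')+L_Pd(\bx,\bx')\le\Lambda d(\bz,\bz').\]
\item[(c)] $|\bar r(\bz)-\bar r(\bz')|\le2(M_R+L_R)d(\bz,\bz')+2L_Rd(\bx,\bx')\le C_Rd(\bz,\bz')$.
\end{itemize}
\end{lemma}

\subsection{Decoupling Lemmas}

A real function $\Psi$ of two vectors has \emph{mixed constant} $c$ if, for all $y,y',w,w'$,
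\[
|\Psi(y,w)-\Psi(y',w)-\Psi(y,w')+\Psi(y',w')|\le c\,d(y,y')\,d(w,w').
\]
Let $Y$ be a random vector with an independent copy $Y'$. We call $Y$ \emph{$\kappa$-decoupled} if
\[|\E\Psi(Y,Y)-\E\Psi(Y,Y')|\le c\kappa\]
whenever $\Psi$ has mixed constant $c$.

\begin{lemma}\label{lem:dec}
(a) From any fixed joint state and under any rule, the next joint state is $(B^2/N)$-decoupled.

(b) Under Assumption~\ref{as:pi}, the state $\bx_t$ of a run of $\bpi$ is $\kappa_t$-decoupled, where $\kappa_t\triangleq B^2[t]_{S_P}^2/N$.
\end{lemma}

\begin{lemma}\label{lem:vec}
Let $Y$ be $\kappa$-decoupled, with an independent copy $Y'$. Let $F$ map vectors to distributions on $n$ points.
\begin{itemize}
\item[(a)] If $\TV(F(y),F(y'))\le\ell\,d(y,y')$ for all $y,y'$, then $\E\,\TV(F(Y),F(Y'))\le\ell\sqrt{n\kappa}$.
\item[(b)] If $\KL(F(y)\|F(y'))\le K^2d(y,y')^2$ for all $y,y'$, then $\E\,\TV(F(Y),F(Y'))\le K\sqrt{2\kappa}$.
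\end{itemize}
\end{lemma}

\subsection{Proof of the Theorem}

\textbf{The bound in $|\X|$.} The rule \eqref{eq:replay} at time $t$ uses only $\mu_t'$, so the recording and the deployed system can be generated side by side. Condition on both up to $\bx_t',\tilde\bx_t$. They now use the same rule, and the laws of their average rewards and next empirical distributions do not depend on the order of the agents. We may thus assume that $d(\bx_t',\tilde\bx_t)=\TV(\mu_t',\tilde\mu_t)$. With $\delta_t\triangleq\E\,\TV(\mu_t',\tilde\mu_t)$, Lemma~\ref{lem:cpl}(a),(c) gives $\Delta_t\le C_R\delta_t$.

Under the same conditioning, Lemma~\ref{lem:cpl}(a),(b) couples $\tilde\mu_{t+1}$ with a copy $\mu''_{t+1}$ of $\mu'_{t+1}$ at expected $\TV$ distance at most $\Lambda\TV(\mu_t',\tilde\mu_t)$. Take this pair independent of $\mu'_{t+1}$. By Lemmas~\ref{lem:dec}(a) and~\ref{lem:vec}(a), the expected distance between $\mu''_{t+1}$ and $\mu'_{t+1}$ is at most $B\sqrt{|\X|/N}$. Hence $\delta_{t+1}\le\Lambda\delta_t+B\sqrt{|\X|/N}$. Since $\delta_0=0$,
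\begin{align}\label{eq:tX}
\Delta_t\le BC_R[t]_\Lambda\sqrt{|\X|/N}.
\end{align}
Together with \eqref{eq:sum}, this proves \eqref{eq:mainX}.

\textbf{The bound in $|\U|$.} If $|\U|=1$ then $\Delta_t=0$, so let $|\U|\ge2$. Take a run of $\bpi$ that is independent of the recording, and define
\begin{align*}
\eta_t&\triangleq\E\,\frac1N\sum_i\TV\big(\pi_t(x_t^i,\mu_t),\pi_t(x_t^i,\mu_t')\big),&
\bar\eta_t&\triangleq\max_{x\in\X}\E\,\TV\big(\pi_t(x,\mu_t),\pi_t(x,\mu_t')\big).
\end{align*}
The function $q(x,w)\triangleq\E\,\TV(\pi_t(x,\mu[w]),\pi_t(x,\mu_t'))$ takes values in $[0,L_Q]$ and is $L_Q$-Lipschitz in $w$. Therefore $\Psi(y,w)\triangleq\frac1N\sum_iq(y^i,w)$ takes values in $[0,L_Q]$ and has mixed constant $2L_Q$, since only indices with $y^i\ne y'^i$ contribute to its mixed difference. We have $\E\Psi(\bx_t,\bx_t)=\eta_t$. If the second argument is replaced by an independent copy, the expectation is at most $\bar\eta_t$. Lemma~\ref{lem:dec}(b) now gives
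\begin{align}\label{eq:eta}
\eta_t\le\bar\eta_t+L_Q\min\{1,2\kappa_t\}\le\bar\eta_t+L_Q\sqrt{2\kappa_t}.
\end{align}
By Lemma~\ref{lem:vec}(a), $\bar\eta_t\le L_Q\sqrt{|\U|\kappa_t}$. So, with $\varepsilon=2B\sqrt{|\U|/N}$,
\begin{align}\label{eq:eps}
\eta_t\le L_Q\,\varepsilon\,[t]_{S_P}\quad\text{for all }t.
\end{align}

Given the whole recording, couple the run of $\bpi$ with the deployed system step by step, using Lemma~\ref{lem:cpl}(a),(b). The run keeps its conditional law, so it remains independent of the recording. For $a_t\triangleq\E d(\bz_t,\tilde\bz_t)$ and $b_t\triangleq\E d(\bx_t,\tilde\bx_t)$ we obtain
\[
b_0=0,\qquad a_t\le b_t+\eta_t,\qquad b_{t+1}\le Ba_t+L_Pb_t\le\Lambda b_t+B\eta_t.
\]
As $\Lambda+BL_Q=S_P$, induction with \eqref{eq:eps} gives $b_t\le\varepsilon[t]_{S_P}$ and $a_t\le(1+L_Q)\varepsilon[t]_{S_P}$. By Lemma~\ref{lem:cpl}(c),
\begin{align}\label{eq:tU}
\Delta_t\le2(M_R+L_R)a_t+2L_Rb_t\le2S_R\,\varepsilon\,[t]_{S_P}.
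\end{align}
Since $C_R\le2S_R$ and $\Lambda\le S_P$, the bounds \eqref{eq:tX}, \eqref{eq:tU} and \eqref{eq:sum} prove \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

\subsection{Auxiliary Lemma}

Fix $T\ge1$. A \emph{path} is a sequence $h=(x_0,u_0,\dots,x_{T-1},u_{T-1},x_T)$, and $h_s\triangleq(x_s,u_s)$. For an $N$-tuple $w$ of paths, let $m_s[w]=(\mu_s[w],\nu_s[w])$ be its empirical state and action distributions at time $s$. Define a law on paths by
\[
G_i(w)(h)\triangleq\mathbf{1}\{x_0=x_0^i\}\prod_{s<T}\pi_s(x_s,\mu_s[w])(u_s)\;P(h_s,m_s[w])(x_{s+1}).
\]
This describes an agent that starts at $x_0^i$ and reacts to $w$ without affecting it. A run of $\bpi$ equals $w$ with probability $\prod_iG_i(w)(w^i)$. We call a sample from $\bigotimes_iG_i(w)$ the \emph{followers} of $w$. Put $\beta_T\triangleq2TK^2/N$. The following lemma is proved in Appendix~\ref{app:l4}.

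\begin{lemma}\label{lem:info}
Under Assumption~\ref{as:KL}, there is a random triple $(\omega,\omega',g)$ with these properties. Each of $\omega,\omega'$ has the law of a run of $\bpi$, the conditional law of $g$ given $\omega'$ is $\bigotimes_iG_i(\omega')$, and
\[
\frac1N\sum_i\E\,\TV\big(G_i(\omega),G_i(\omega')\big)\le2\sqrt{\beta_T},\qquad
\E\,d(\omega,g)\le4\sqrt{\beta_T}.
\]
Here $d$ is the fraction of agents whose paths differ.
\end{lemma}

\subsection{Proof of the Theorem}

\textbf{Part (a).} Lemma~\ref{lem:vec}(b) gives $\bar\eta_t\le K\sqrt{2\kappa_t}$. By \eqref{eq:eta}, the bound \eqref{eq:eps} holds with $\varepsilon=\sqrt2B(1+K/L_Q)/\sqrt N$. Hence so does \eqref{eq:tU}, and \eqref{eq:sum} gives \eqref{eq:sa}.

\textbf{Part (b).} Let $\omega'$ be the recording and $g$ its followers. The followers and the deployed agents use the same rules. The transitions of the former are driven by $m_s[\omega']$, and those of the latter by their own empirical distributions. Define
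\[
\zeta_s\triangleq\E\,\frac1N\sum_i\TV\big(P(g_s^i,m_s[\omega']),P(g_s^i,m_s[g])\big).
\]
Given $\omega'$, couple the two systems forward in time. Corresponding agents in equal states take equal actions, and their transitions are maximally coupled. If $g_s^i=\tilde z_s^i$, Assumption~\ref{as:P} shows that the next states differ with probability at most the $i$-th distance in $\zeta_s$ plus $(\Lambda-1)d(g_s,\tilde\bz_s)$. So $a_s\triangleq\E d(g_s,\tilde\bz_s)$ satisfies
\begin{align}\label{eq:rec}
a_0=0,\qquad a_{s+1}\le\Lambda a_s+\zeta_s.
\end{align}

The number $\zeta_s$ depends only on the law of $(\omega',g)$ up to time $s$. We may therefore evaluate it on the triple of Lemma~\ref{lem:info} with $T=s+1$. Put
\[
\rho(w',w)\triangleq\frac1N\sum_i\E_{h\sim G_i(w')}\TV\big(P(h_s,m_s[w']),P(h_s,m_s[w])\big).
\]
We make three estimates.

First, given $\omega'$, draw $h\sim G_i(\omega')$ independently of $g$. Exchanging $h$ with $g^i$ preserves the joint law, and it moves each component of $m_s[g]$ by at most $1/N$ in $\TV$. Assumption~\ref{as:KL}(b) and Pinsker's inequality give
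\[\zeta_s\le\E\rho(\omega',g)+K/N\le\E\rho(\omega',g)+\sqrt{\beta_T}.\]

Second, Assumption~\ref{as:P} gives $\rho(\omega',g)\le\rho(\omega',\omega)+(\Lambda-1)d(\omega,g)$.

Third, for laws $p,p'$ and kernels $k,k'$, the joint laws $p\otimes k$ and $p'\otimes k'$ satisfy
\[
\E_{p'}\TV(k',k)=\TV(p'\otimes k',p'\otimes k)\le\TV(p'\otimes k',p\otimes k)+\TV(p,p')\le2\TV(p'\otimes k',p\otimes k).
\]
Apply this to the laws of $(h_s,x_{s+1})$ under $G_i(\omega)$ and $G_i(\omega')$. It gives $\rho(\omega',\omega)\le\frac2N\sum_i\TV(G_i(\omega'),G_i(\omega))$.

These estimates and Lemma~\ref{lem:info} yield $\zeta_s\le(1+4(\Lambda-1)+4)\sqrt{\beta_{s+1}}\le5\Lambda\sqrt{\beta_{s+1}}$. By Lemma~\ref{lem:cpl}(c), the mean rewards at time $t$ of the followers and the deployed system differ by at most $C_Ra_t$. By Lemma~\ref{lem:info} with $T=t+1$, those of the followers and a run of $\bpi$ differ by at most $4C_R\sqrt{\beta_{t+1}}$. Solving \eqref{eq:rec}, we get
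\begin{align}\label{eq:tK}
\Delta_t\le\frac{5\sqrt2\,C_RK}{\sqrt N}\sum_{s=0}^t\Lambda^{t-s}\sqrt{s+1}.
\end{align}
The Cauchy--Schwarz inequality gives $\sum_s\gamma^s\sqrt{s+1}\le(1-\gamma)^{-3/2}$. Multiplying \eqref{eq:tK} by $\gamma^t$ and summing proves \eqref{eq:sb}. \qed

\section{Proof of Lemma \ref{lem:cpl}}\label{app:l1}

Couple the two draws of each agent maximally, independently across agents. In (a), agents with $x^i\ne x'^i$ contribute $d(\bx,\bx')$. Any other agent receives different actions with probability $\TV(\sigma(x^i),\sigma'(x^i))$.

In (b), agents with $z^i\ne z'^i$ contribute at most $d(\bz,\bz')$. By Assumption~\ref{as:P}, any other agent receives different states with probability at most $L_Pd(\bx,\bx')+L_P'd(\bz,\bz')$.

In (c), the two rewards of agent $i$ differ by at most $2M_R$ if $z^i\ne z'^i$, and by at most $2L_R(d(\bx,\bx')+d(\bz,\bz'))$ otherwise. The last inequalities in (b) and (c) use $d(\bx,\bx')\le d(\bz,\bz')$. \qed

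\section{Proof of Lemma \ref{lem:dec}}

\textbf{Independent entries.} Let $Y$ have independent entries, and let $\Psi$ have mixed constant $c$. Let $Y_k$ be $Y$ with its first $k$ entries replaced by those of $Y'$. Let $\hat Y_k$ be $Y$ with only its $k$-th entry so replaced. Then
\[\E\Psi(Y,Y)-\E\Psi(Y,Y')=\sum_{k=1}^N\E[\Psi(Y,Y_{k-1})-\Psi(Y,Y_k)].\]
Exchanging the $k$-th entries of $Y$ and $Y'$ preserves their joint law and turns $(Y,Y_{k-1},Y_k)$ into $(\hat Y_k,Y_k,Y_{k-1})$. So the $k$-th term equals
\[\tfrac12\E\big[\Psi(Y,Y_{k-1})-\Psi(Y,Y_k)-\Psi(\hat Y_k,Y_{k-1})+\Psi(\hat Y_k,Y_k)\big],\]
which has absolute value at most $c/(2N^2)$. Hence $Y$ is $1/(2N)$-decoupled.

\textbf{Composition.} Let $V$ be $\kappa$-decoupled, and draw $Y\sim Q(V)$ from a kernel $Q$. Suppose that each $Q(y)$ is $\kappa'$-decoupled, and that $Q(y),Q(y')$ can always be coupled at expected distance at most $\lambda d(y,y')$. We claim that $Y$ is $(\kappa'+\lambda^2\kappa)$-decoupled.

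Let $\bar\Psi(y,w)$ be the mean of $\Psi$ under $Q(y)\otimes Q(w)$. Using independent couplings for its two arguments shows that $\bar\Psi$ has mixed constant $\lambda^2c$. With $V'$ an independent copy of $V$,
\[
\E\Psi(Y,Y)-\E\Psi(Y,Y')=\E\big[\Psi(Y,Y)-\bar\Psi(V,V)\big]+\E\big[\bar\Psi(V,V)-\bar\Psi(V,V')\big].
\]
Conditioning on $V$ bounds the first term in absolute value by $c\kappa'$. The second is bounded by $\lambda^2c\kappa$. This proves the claim.

For (a), take $V$ to be the joint action. It has independent entries, and so does the next joint state given $V$. Lemma~\ref{lem:cpl}(b) with $\bx=\bx'$ gives $\lambda=B$. The resulting constant is $(1+B^2)/(2N)\le B^2/N$.

For (b), take $V=\bx_t$. Lemma~\ref{lem:cpl}(a),(b) and Assumption~\ref{as:pi} give $\lambda=B(1+L_Q)+L_P=S_P$, and part (a) gives $\kappa'=B^2/N$. The fixed vector $\bx_0$ is $0$-decoupled and $B^2/N+S_P^2\kappa_t\le\kappa_{t+1}$, so the result follows by induction. \qed

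\section{Proof of Lemma \ref{lem:vec}}\label{app:l3}

Let $f$ be vector-valued with $|f(y)-f(y')|_2\le L\,d(y,y')$. Then $\Psi(y,w)=\langle f(y),f(w)\rangle$ has mixed constant $L^2$, and
\[\E|f(Y)-f(Y')|_2^2=2\big(\E\Psi(Y,Y)-\E\Psi(Y,Y')\big)\le2L^2\kappa.\]
For (a), take $f=F$, and use $|p-q|_2\le\sqrt2\,\TV(p,q)$ and $\TV(p,q)\le\frac{\sqrt n}{2}|p-q|_2$. For (b), take the entrywise square root $f=\sqrt F$, and use the standard Hellinger inequalities $\TV(p,q)\le|\sqrt p-\sqrt q|_2\le\sqrt{\KL(p\|q)}$. \qed

\section{Proof of Lemma \ref{lem:info}}\label{app:l4}

Write $\beta=\beta_T$, and let $H$ and $I$ denote entropy and mutual information. A path consists of $2T$ draws. If $w,w'$ differ in at most one path, the chain rule and Assumption~\ref{as:KL} give
\begin{align}\label{eq:one}
\KL\big(G_j(w)\,\|\,G_j(w')\big)\le2TK^2/N^2=\beta/N\quad\text{for every }j.
\end{align}
Let $\bar G(w)$ be the law of $(J,h)$, where $J$ is uniform on $\{1,\dots,N\}$ and $h\sim G_J(w)$. Let $\omega$ be a run of $\bpi$. Given $\omega$, draw independent \emph{probes} $Z_1,\dots,Z_{N+1}$ from $\bar G(\omega)$, and put $Z=(Z_1,\dots,Z_N)$.

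\textbf{Step 1: One agent has little influence.} Let $w^{-i}$ be $w$ without its $i$-th path, and let $w^{(i)}$ be $w$ with that path replaced by a fixed one. Let $Q$ be the law of $(\omega,Z)$, and define
\[
Q_i(w,\xi)\triangleq\prod_{j=1}^NG_j(w^{(i)})(w^j)\cdot\bar G(w^{(i)})^{\otimes N}(\xi).
\]
This is a probability law. It describes the same experiment, with the fixed path standing in for agent $i$ in all empirical distributions. In the chain rule for $\KL(Q\|Q_i)$, each of the $2TN$ draws of the run costs at most $K^2/N^2$. By \eqref{eq:one}, each of the $N$ probes costs at most $\beta/N$. Thus $\KL(Q\|Q_i)\le2\beta$.

In $Q_i$, the variable $w^i$ occurs only in the factor $G_i(w^{(i)})(w^i)$. That factor is therefore its conditional law given $(w^{-i},\xi)$. The chain rule, now conditioning on these variables, gives
\begin{align}\label{eq:cav}
\E\,\KL\big(\Law(\omega^i\mid\omega^{-i},Z)\,\big\|\,G_i(\omega^{(i)})\big)\le2\beta.
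\end{align}

\textbf{Step 2: The probes carry little information.} The left side of \eqref{eq:cav} equals
\[-H(\omega^i\mid\omega^{-i},Z)-\E\log G_i(\omega^{(i)})(\omega^i).\]
Moreover, $\E\log[G_i(\omega)(\omega^i)/G_i(\omega^{(i)})(\omega^i)]\ge0$. Indeed, this logarithm is a sum over the $2T$ draws of agent $i$. Given the history before a draw, the numerator is the true law of that draw and the denominator is a fixed law, so each term has a relative entropy as its conditional mean. Hence
\[-\E\log G_i(\omega)(\omega^i)-H(\omega^i\mid\omega^{-i},Z)\le2\beta.\]
Sum over $i$. We have $-\sum_i\E\log G_i(\omega)(\omega^i)=H(\omega)$. Since conditioning reduces entropy, we also have $\sum_iH(\omega^i\mid\omega^{-i},Z)\le H(\omega\mid Z)$. It follows that
\begin{align}\label{eq:I}
I(\omega;Z)\le2N\beta.
\end{align}

\textbf{Step 3: The probes nearly determine the laws $G_i(\omega)$.} The quantity
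\[I(\omega;Z_k\mid Z_1,\dots,Z_{k-1})=H(Z_k\mid Z_1,\dots,Z_{k-1})-H(Z_1\mid\omega)\]
is nonincreasing in $k$, because the probes are exchangeable. Its first $N$ values sum to $I(\omega;Z)$. With $R_i\triangleq\E[G_i(\omega)\mid Z]$, we deduce from \eqref{eq:I} that
\[\frac1N\sum_i\E\,\KL\big(G_i(\omega)\,\|\,R_i\big)=I(\omega;Z_{N+1}\mid Z)\le2\beta.\]
By the inequalities of Pinsker and Jensen, $\frac1N\sum_i\E\,\TV(G_i(\omega),R_i)\le\sqrt\beta$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $Z$. Then $(\omega',Z)$ has the same law as $(\omega,Z)$. The triangle inequality through $R_i$ proves the first bound of the lemma.

\textbf{Step 4: Coupling.} Apply Pinsker's inequality to \eqref{eq:cav} and \eqref{eq:one}, and pass through $G_i(\omega^{(i)})$ and $G_i(\omega)$. With Step 3, this gives
\[
\frac1N\sum_i\E\,\TV\big(\Law(\omega^i\mid\omega^{-i},Z),G_i(\omega')\big)\le\sqrt\beta+\sqrt{\beta/(2N)}+2\sqrt\beta\le4\sqrt\beta.
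\]
By conditional independence, adding $\omega'$ to the conditioning does not change the conditional law on the left. Write $\omega^{<i}=(\omega^1,\dots,\omega^{i-1})$. Averaging given $(\omega^{<i},\omega')$ and using the convexity of $\TV$, we get
\[
\frac1N\sum_i\E\,\TV\big(\Law(\omega^i\mid\omega^{<i},\omega'),G_i(\omega')\big)\le4\sqrt\beta.
\]
Now sample $\omega'$ first. For $i=1,\dots,N$ in turn, draw $(\omega^i,g^i)$ from a maximal coupling of the two laws in the last display. This reproduces the joint law of $(\omega,\omega')$. Given everything drawn before it, $g^i$ has law $G_i(\omega')$, so $g$ has the required product law given $\omega'$. Finally, $\E d(\omega,g)$ equals the left side of the last display. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

If $\gamma\lambda\ge1$, then $\lambda>1$. The bounds \eqref{eq:tX}, \eqref{eq:tU}, \eqref{eq:tK} and $\Delta_t\le2M_R$ then give $\Delta_t\le C\min\{1,e\lambda^t\}$ in each case, with $C$ independent of $N,\X,\U$. For $t_0=\lceil\log(1/e)/\log\lambda\rceil$,
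\[\Delta(\bpi)\le Ce\sum_{t<t_0}(\gamma\lambda)^t+\frac{C\gamma^{t_0}}{1-\gamma}.\]
This is $\mathcal{O}(et_0)$ if $\gamma\lambda=1$, and $\mathcal{O}(\gamma^{t_0})$ if $\gamma\lambda>1$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $c_0=\min\{M_R,L_R\}$. In each construction, every decentralised strategy has value zero by symmetry, and we exhibit a policy of positive value. We use the fact that a sum of independent centred variables, each bounded by $2$ and with total variance at most $V$, has fourth moment at most $4V+3V^2$.

\subsection{Proof of Part (a)}

\textbf{Model.} Let $k=\lfloor N/2\rfloor$ and $n=\min\{\lfloor(|\X|-3)/4\rfloor,\lfloor|\U|/2\rfloor,k\}$, so that $D/10\le n\le D$. A \emph{label} is a pair $(a,\pm)$ with $1\le a\le n$. The actions are the labels. The states are $\mathsf s,\mathsf r_0,\mathsf r_1$ and two absorbing states $(\mathsf s,l),(\mathsf r,l)$ for each label $l$. Surplus states are absorbing and never visited, and surplus actions duplicate an existing action.

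There are $k$ \emph{senders}. They start at $\mathsf s$ and move to $(\mathsf s,l)$ with $l$ uniform, whatever their action. The other agents are \emph{receivers}. They start at $\mathsf r_0$, move to $\mathsf r_1$, and then move to $(\mathsf r,l)$, where $l$ is their action at $\mathsf r_1$. Define
\begin{gather*}
A_a=N[\mu(\mathsf s,a,+)-\mu(\mathsf s,a,-)],\qquad W_a=N[\mu(\mathsf r,a,+)-\mu(\mathsf r,a,-)],\\
r=\frac{c_0}{N\tau}\sum_{a=1}^n\sin(\tau A_a)\sin(\tau W_a),
\end{gather*}
with $\tau>0$ chosen below. For every $\tau$, the reward is bounded by $c_0$ and is $c_0$-Lipschitz in $\mu$. It vanishes for $t\le1$ and stays constant from $t=2$ on. Under a decentralised strategy, $W_a$ is independent of the symmetric variable $A_a$, so the value is zero.

\textbf{Policy.} Let $\ell=\min\{L_Q,1\}/2$ and
\[\pi_t(x,\mu)(l)=\ell\mu(\mathsf s,l)+\frac{1-\ell\sum_{l'}\mu(\mathsf s,l')}{2n}.\]
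This policy is $2\ell$-Lipschitz and gives each label probability at least $1/(4n)$. For two of its values $p,q$, we thus have $\KL(p\|q)\le\chi^2(p\|q)\le8n\,\TV(p,q)^2$. So Assumption~\ref{as:KL} holds with $K^2=8D$.

\textbf{Value.} Consider $t=2$, and put $s=k/n\ge1$. We have $\E A_a^2=s$ and $\E A_a^4\le7s^2$. Given the senders, $W_a$ is a sum of independent variables in $\{0,\pm1\}$, and its mean is $\ell(N-k)A_a/N$. Hence $\E[A_aW_a]\ge\ell s/2$. Its conditional variance is at most $C_a+2s$, where $C_a\sim\mathrm{Bin}(k,1/n)$ counts the senders with a label $(a,\pm)$. Since $\E C_a^2\le2s^2$, it follows that $\E A_a^4+\E W_a^4\le C_*s^2$ for an absolute constant $C_*$.

For real $p,q$, we have $|\sin p\sin q-pq|\le(|p||q|^3+|p|^3|q|)/6\le(p^4+q^4)/6$. Choosing $\tau^2=\ell/(C_*s)$ gives
\[\E[\sin(\tau A_a)\sin(\tau W_a)]\ge\frac{\tau^2\ell s}{2}-\frac{\tau^4C_*s^2}{6}=\frac{\tau^2\ell s}{3}.\]
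The mean reward at each $t\ge2$ is therefore at least $c_0\ell^{3/2}\sqrt{nk}/(3\sqrt{C_*}N)$. As $k\ge N/3$ and $n\ge D/10$, the claim follows. \qed

\subsection{Proof of Part (b)}

\textbf{Model.} Here $L_P>0$, because $\gamma\Lambda>1$. Fix a small $\epsilon\in(0,1/4)$. The positive constants $c,c',C$ below do not depend on $N$ or $t$. Let $\X=\{-1,0,1\}$, $\U=\{-1,1\}$ and $\alpha=\mu(1)-\mu(-1)$. Let $\psi(\alpha)$ be $L_P\alpha/2$ clipped to $[-\epsilon/2,\epsilon/2]$.

State $0$ is absorbing. An agent at $x=\pm1$ moves to $-x$ with probability $\epsilon-x\psi(\alpha)$ and otherwise stays, whatever its action. The reward is $c_0u\alpha$ at state $0$ and zero elsewhere. Initially, $\lfloor(1-\epsilon)N/2\rfloor$ agents occupy each of $\pm1$. Let $\rho\le1-\epsilon$ be their total fraction. Assumptions~\ref{as:r} and~\ref{as:P} hold with $L_P'=0$.

Under a decentralised strategy, the actions at state $0$ are independent of the symmetric variable $\alpha_t$, so the value is zero.

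\textbf{Policy.} Play $u$ with probability $(1+\ell u\alpha)/2$, where $\ell=\min\{L_Q,1/2\}$. This satisfies Assumption~\ref{as:pi}. All probabilities that depend on $\mu$, in the policy or in $P$, are Lipschitz and bounded away from zero. So Assumption~\ref{as:KL} follows from $\KL\le\chi^2$. The value is $c_0\ell(1-\rho)\sum_t\gamma^t\E\alpha_t^2$.

\textbf{Value.} Given the past, $\alpha_{t+1}$ has mean $f(\alpha_t)$, where $f(\alpha)=(1-2\epsilon)\alpha+2\rho\psi(\alpha)$, and its centred fourth moment is at most $C/N^2$. Put $\lambda=1-2\epsilon+\rho L_P$. For small $\epsilon$ and large $N$, we have $\lambda\ge1+L_P/2$. Since $|f(\alpha)|\le\lambda|\alpha|$ and $\alpha_0=0$, Minkowski's inequality gives $\E\alpha_t^4\le C\lambda^{4t}/N^2$.

We have $f(\alpha)=\lambda\alpha$ for $|\alpha|\le\epsilon/L_P$, and hence $f(\alpha)^2\ge\lambda^2(\alpha^2-L_P^2\alpha^4/\epsilon^2)$ for all $\alpha$. So $y_t\triangleq N\lambda^{-2t}\E\alpha_t^2$ satisfies
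\[y_1\ge c,\qquad y_{t+1}\ge y_t-C\lambda^{2t}/N.\]
The first inequality holds because the initial flips are independent and have probability $\epsilon$. Let $T$ be the largest integer with $\lambda^{2T}\le c'N$, where $c'\le1$ is small enough. Summing the recursion gives $y_T\ge c/2$, so $\E\alpha_T^2$ is bounded below by a positive constant. The value is thus at least a constant times
\[\gamma^T\ge N^{-\log(1/\gamma)/(2\log\lambda)}.\]
Taking $\epsilon$ small and $N$ large brings $\lambda$ arbitrarily close to $\Lambda$, which proves the claim. \qed

\subsection{Proof of Part (c)}

The policy below uses rare actions to amplify a long message without error.

\textbf{Model.} Let $n=\lfloor N^{1/6}\rfloor$, $k=\lfloor N/(2n)\rfloor$ and $\U=\{-1,0,1\}$. There are $n$ blocks of $k$ senders, each block with its own initial state. Whatever its action, a sender of block $a$ moves at the first step to an absorbing state $(\mathsf s,a,s)$, where $s$ is a uniform sign.

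The other agents, at least $N/2$ of them, are \emph{relays} and start idle. The state of an idle relay is a subset $b\subseteq\{1,\dots,n\}$. After action $0$, it stays idle and receives a fresh uniform subset. After action $s=\pm1$, it \emph{freezes} in the absorbing state $(\mathsf r,b,s)$. For $m\in\{\pm1\}^n$, write $m_b=\prod_{a\in b}m_a$ and define
\begin{gather*}
A(m)=\sum_{a,s}\mu(\mathsf s,a,s)\,s\,m_a,\qquad R(m)=\sum_{b,s}\mu(\mathsf r,b,s)\,s\,m_b,\\
\Phi=\max_m[R(m)+A(m)]-\max_m[R(m)-A(m)].
\end{gather*}
Each $R(m)\pm A(m)$ is linear in $\mu$ with coefficients in $[-1,1]$. So the reward $r=c_0\Phi/2$ satisfies Assumption~\ref{as:r}. Under a decentralised strategy, the relays are independent of the signs of the senders. Reversing these signs negates $\Phi$, so the value is zero.

\textbf{Policy.} Let $\ell=L_Q/8>8$ and $\bar p=N^{-1/3}$, and put
\[h_m=\Big(R(m)+A(m)-\max_{m'\ne m}[R(m')+A(m')]\Big)_+.\]
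An idle relay at $b$ plays $s=\pm1$ with probability $\min\{\bar p,\ \ell\max_{m:\,m_b=s}h_m\}$, where an empty maximum is zero. In all other cases, agents play $0$. Each $h_m$ is $2$-Lipschitz in $\mu$, so the policy is $8\ell$-Lipschitz, as required.

\textbf{Value.} Let $S_a$ be the sum of the signs in block $a$. If some $S_a$ is zero, then all $h_m$ vanish, no relay ever freezes, and $\Phi=0$. Otherwise put $m^*=(\operatorname{sign}S_a)_a$. By induction on $t\ge1$, every frozen relay has $s=m_b^*$, so $m^*$ maximises $R$ and uniquely maximises $A$, and only $h_{m^*}$ is positive. Each idle relay thus freezes with probability $p_t=\min\{\bar p,\ell h_{m^*}\}$, whatever its subset. As $|A(m)|\le A(m^*)$, we have $\Phi\ge0$ at all times.

Since $\mathbb{P}(S_a=j)=\mathcal{O}(k^{-1/2})$ uniformly in $j$, we have $\min_a|S_a|\ge N^{1/5}$ except with probability $\mathcal{O}(N^{-1/20})$. On this event, $p_t\ge N^{-4/5}$ for all $t\ge1$. Also, by Chebyshev's inequality, $A(m^*)=\frac1N\sum_a|S_a|$ lies between two positive multiples of $N^{-5/12}$ with probability $1-o(1)$.

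Let $T=2+\lceil\log N/\log(\ell/8)\rceil$. The expected number of relays frozen by time $T$ is at most $NT\bar p=o(N)$. So, with probability $1-o(1)$, at least $N/4$ relays stay idle until then.

Fix $1\le t<T$. Condition on the senders and the frozen relays, and suppose that $p_t\ge N^{-4/5}$ and that at least $N/4$ relays are idle. The subsets of the idle relays are independent and uniform. For $m\ne m^*$, exactly half of all subsets have $m_b\ne m_b^*$. The number of relays that freeze at such subsets in this step is binomial, with mean at least $Np_t/8$. By the Chernoff bound, it is at least $Np_t/16$ for all $m\ne m^*$ simultaneously, except with probability $2^n\exp(-N^{1/5}/64)=o(1/T)$. Each such relay adds $2/N$ to $R(m^*)-R(m)$. Hence, with probability $1-o(1)$, for all $1\le t<T$,
\[
\min_{m\ne m^*}[R(m^*)-R(m)]\ge p_t/8\ \text{ at time }t+1,\qquad p_{t+1}\ge\min\{\bar p,\ell p_t/8\}.
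\]
By the choice of $T$, we then have $p_{T-1}=\bar p$. At time $T$, the minimum above is at least $\bar p/8$, which exceeds $2A(m^*)$ for large $N$. So both maxima in $\Phi$ are attained at $m^*$, and $\Phi=2A(m^*)$. The value is therefore at least a constant times
\[\gamma^TN^{-5/12}\ge\gamma^3N^{-5/12-\log(1/\gamma)/\log(\ell/8)}.\]
If $L_Q$ is so large that $\log(1/\gamma)/\log(\ell/8)\le1/100$, the value exceeds $N^{-3/7}$ for large $N$. \qed

\end{document}
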